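# Higher order condition number analysis for the indefinite least squares problem: the exact order that certifies the componentwise error estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the indefinite least squares problem with $n$ unknowns and $m>n$ equations, the componentwise condition number $\kappa_c$ gives the estimate $\varepsilon\kappa_c$ for the worst error caused by relative perturbations of size $\varepsilon$. We ask how many orders of derivatives of the solution must be bounded before this estimate is guaranteed, within a factor two, on a uniform range of $\varepsilon$. For uniquely solvable problems of fixed size and signature whose solutions have no zero component, the answer is exactly $\lfloor n/2\rfloor+1$. For $n\ge2$ the lower bound comes from an explicit family of problems with $\kappa_c<10$ and identical derivatives through order $\lfloor n/2\rfloor$. In the indefinite case this family comes arbitrarily close to ill-posedness. The matching upper bound gives a range of $\varepsilon$ that is inverse polynomial in the derivative bound, with constants that depend on the dimensions and are not made explicit. If $n\ge2$ and the entries of $|A||x|+|b|$ agree within a fixed factor $\chi\ge3$, the answer is exactly two. Ordinary least squares is included as a special case.

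**Keywords:** Indefinite least squares; componentwise perturbation; condition number; linearization estimate; higher order derivative; distance to ill-posedness.

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the indefinite least squares (ILS) problem is

$$
\min_x\,(b-Ax)^\top\Sigma\,(b-Ax),\qquad \Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_m)=\begin{pmatrix}I_p&0\\0&-I_q\end{pmatrix}. \tag{1.1}
$$

The case $q=0$ is the least squares (LS) problem. A unique minimizer exists precisely when

$$
M=A^\top\Sigma A\ \text{ is positive definite}, \tag{1.2}
$$

which forces $p\ge n$. The minimizer can be computed by the QR-Cholesky method [6] or by hyperbolic QR factorization [5].

Diao and Zhou [8] studied two linearizations for (1.1). The first is an estimate $\bar\mu$ of the normwise backward error $\mu$. It comes with a test: if an explicit quantity formed from $\bar\mu$, the approximate solution and a Jacobian is less than one, then $2\bar\mu/(1+\sqrt2)\le\mu\le2\bar\mu$. The second is the estimate $\varepsilon\kappa_c$ of the componentwise forward error, for which no such test is given. For square systems none is needed, since $\kappa_c$ alone controls the effect of finite perturbations [14]. This raises the question of what else must be known about an ILS problem before $\varepsilon\kappa_c$ can be trusted.

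We recall the related work. Componentwise bounds for LS appear in [1, 3], exact condition numbers in [2, 7], and their ILS versions in [8, 11, 12]. The backward error estimate was extended to equality constraints in [9]. The sensitivity of componentwise condition numbers themselves, a second order notion, is studied in [16]. Three results are closest to ours.

- M. Wei [15] showed that stiffly weighted LS problems are stable only under perturbations that preserve certain row ranks. This is the mechanism of our first example when $n=2$.
- Grcar [10] showed that the two terms in the derivative of the ILS solution can nearly cancel. Our second example uses a cancellation of this kind.
- Rump [13] constructed LS problems that are componentwise ill-conditioned but far from ill-posed. Our indefinite examples go in the opposite direction.

To our knowledge, the number of derivatives needed to control finite perturbations has not been determined before.

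Our first objective is a lower bound. We consider the whole solution vector ($L=I_n$ in [8]) and assume that it has no zero component, so that $\kappa_c$ is defined. For every $m>n\ge2$ and every signature with $p\ge n$, we show that the derivatives through order $\lfloor n/2\rfloor$ guarantee no range of validity for $\varepsilon\kappa_c$. Hence no correction of fixed order makes the estimate rigorous in all dimensions.

Our second objective is to prove that one more order always suffices, for each fixed size and signature. The main difficulty is that terms in the derivatives can cancel at every order. We also show that the required order drops to two for equilibrated problems, and that it does not drop to one.

Section 2 gives a computable test for the validity of $\varepsilon\kappa_c$. Section 3 proves the lower and upper bounds. Section 4 evaluates the examples, and Section 5 contains concluding remarks.

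## 2 Linearization estimate of the componentwise forward error for ILS

Call $(A,b)$ *admissible* if (1.2) holds and the solution $x$ has no zero component. We perturb the data by

$$
[\Delta A,\ \Delta b]=\Theta\odot[A,\ b],\qquad \Theta=(\theta_{ij})\in\mathbb R^{m\times(n+1)},
$$

where $\odot$ is the entrywise product, and put $\|\Theta\|_{\max}=\max|\theta_{ij}|$. A tilde marks a quantity of the perturbed problem, viewed as a function of $\Theta$. A superscript $[t]$ marks the homogeneous part of degree $t$ of its Taylor series at $\Theta=0$. We write $D_v=\mathrm{diag}(v)$, and $\mathbf e$ is the vector of ones.

The *worst error* and the *condition number of order $t$* are

$$
\omega(\varepsilon)=\max_{\|\Theta\|_{\max}\le\varepsilon}\|D_x^{-1}(\tilde x-x)\|_\infty,\qquad
\kappa^{(t)}=\max_{\|\Theta\|_{\max}\le1}\|D_x^{-1}x^{[t]}(\Theta)\|_\infty .
$$

We set $\omega(\varepsilon)=\infty$ if some perturbation with $\|\Theta\|_{\max}\le\varepsilon$ violates (1.2). The number $\kappa^{(1)}$ is the $\kappa_c$ of [8] with $L=I_n$. Scaling $A$ and $b$ in opposite directions shows that $\kappa_c\ge2$. We are interested in the inequalities

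$$
\tfrac12\,\varepsilon\kappa_c\le\omega(\varepsilon)\le2\,\varepsilon\kappa_c. \tag{2.1}
$$

Replacing $A$ by $AD_x$ changes neither $\omega$ nor $\kappa^{(t)}$, so **from now on we assume $x=\mathbf e$**. Put

$$
C=(c_{ij})=[A,\,-b],\qquad z=\begin{pmatrix}x\\1\end{pmatrix},\qquad r=-Cz,\qquad s=\Sigma r,\qquad d=|A||x|+|b|,
$$

$$
X=M^{-1},\qquad W=XA^\top\Sigma,\qquad P=\Sigma(I-AW).
$$

The matrix $P$ is symmetric, and

$$
WA=I,\qquad Wr=0,\qquad PA=0,\qquad P\Sigma P=P,\qquad I=W^\top A^\top+P\Sigma. \tag{2.2}
$$

Finally, define

$$
\alpha=\big\||W|d\big\|_\infty,\qquad \tau=\frac1{2\alpha},\qquad \pi=(I-\tau|W||A|)^{-1}|X|\mathbf e,
$$

$$
\beta=d^\top|P||A|\pi,\qquad \gamma=\alpha+2\beta .
$$

Here $\alpha\ge1$ and $\|\tau|W||A|\|_\infty\le\frac12$, so $\pi$ exists and is positive. The number $\gamma$ can be computed from the QR-Cholesky factors in $O(m^2n)$ operations. The following test is proved by a Neumann series argument of the kind used in [3, 14].

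**Theorem 1.** *For an admissible problem, $\kappa^{(t)}\le(2\gamma)^t$ for all $t\ge1$. If $8\gamma^2\varepsilon\le1$, then (2.1) holds.*

*Proof.* Allow complex $\Theta$ with $\|\Theta\|_{\max}\le\varepsilon\le1/(2\gamma)$, keeping ordinary transposes. Write $E=\Delta A$ and $F=\Theta\odot C$. Let $\tilde x=x+\Delta x$ solve the perturbed normal equations, so that

$$
\tilde r=r-A\Delta x-F\tilde z,\qquad A^\top\tilde s=-E^\top\tilde s.
$$

Multiplying the first equation by $W$ gives $\Delta x=-WF\tilde z+XE^\top\tilde s$. The last identity in (2.2) gives $(I+W^\top E^\top)\tilde s=P(r-F\tilde z)$. Hence

$$
\Delta x=-WF\tilde z+V(r-F\tilde z),\qquad V^\top=PE(I+WE)^{-1}X.
$$

Since $\varepsilon\le\tau$, we have $\||V|d\|_\infty\le d^\top|V^\top|\mathbf e\le\varepsilon\beta$. Using $|r|\le d$, we obtain

$$
\|\Delta x\|_\infty\le\varepsilon\gamma\,(1+\|\Delta x\|_\infty),
$$

so $\|\Delta x\|_\infty\le1$.

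If $\tilde Mv=0$, the same computation with $r=0$, $\Delta x=v$ and $\tilde z=(v^\top,0)^\top$ gives $v=-(W+V)Ev$, and therefore $v=0$. Thus $\tilde M$ is nonsingular on the closed polydisc of radius $1/(2\gamma)$. By continuity it is positive definite at the real points of this polydisc.

Cauchy's estimate now yields $\kappa^{(t)}\le(2\gamma)^t$. If $8\gamma^2\varepsilon\le1$, then

$$
|\omega(\varepsilon)-\varepsilon\kappa_c|\le\sum_{t\ge2}(2\gamma\varepsilon)^t\le8\gamma^2\varepsilon^2\le\varepsilon\le\tfrac12\varepsilon\kappa_c.\qquad\square
$$

## 3 Higher order condition numbers for ILS

**Definition 1.** An order $N\ge1$ *certifies* a class of admissible problems if, for every $\Gamma$, there is an $\varepsilon_0>0$ with the following property. Each problem in the class with $\kappa^{(1)},\dots,\kappa^{(N)}\le\Gamma$ satisfies (2.1) for all $0\le\varepsilon\le\varepsilon_0$.

For square systems, $P=0$ and $\gamma=\kappa_c$, so order one certifies by Theorem 1. Throughout this section,

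$$
K=\lfloor n/2\rfloor .
$$

### 3.1 The lower bound

**Theorem 2.** *Let $n\ge2$, $p\ge n$ and $m=p+q>n$. There is a family of admissible problems, indexed by $\delta>0$ and having $x=\mathbf e$ and $r=0$, with the following properties.*

*(a) The polynomials $x^{[1]},\dots,x^{[K]}$ do not depend on $\delta$, and $\kappa_c<10$.*

*(b) If $0<\varepsilon\le\frac12$ and $\delta=\varepsilon^K/2$, then $\omega(\varepsilon)\ge\frac13$. If moreover $q\ge1$, then $\omega(\varepsilon)=\infty$.*

*Proof.* Take the unknowns $y_1,y_1',\dots,y_K,y_K'$ and the equations

$$
\begin{array}{lll}
\text{row }1: & \delta y_1=\delta, &\\
\text{row }2t: & y_t-y_t'=0, & 1\le t\le K,\\
\text{row }2t+1: & y_t-y_t'+y_{t+1}=1, & 1\le t<K,\\
\text{row }2K+1: & \tfrac12(y_K-y_K')=0. &
\end{array} \tag{3.1}
$$

The first $2K$ rows have sign $+1$. The last row has sign $\sigma=-1$ if $q\ge1$, and $\sigma=1$ otherwise. For odd $n$, append the positive row $x_n=1$. Then add zero rows to reach the required signature. These additions affect none of the assertions, so we work with (3.1).

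Write the first $2K$ rows of $[A,b]$ as $D[B,f]$, where $D=\mathrm{diag}(\delta,1,\dots,1)$, and write the last row of $A$ as $a^\top$. The matrix $B$ is lower triangular and nonsingular. The functions

$$
g=\tilde B^{-\top}\tilde a,\qquad \phi=g^\top\tilde f
$$

of $\Theta$ do not involve $\delta$. In the variable $\xi=\tilde Bx-\tilde f$, the perturbed objective is $\xi^\top D^2\xi+\sigma(g^\top\xi+\phi)^2$. Its Hessian is positive definite exactly when $1+\sigma g^\top D^{-2}g>0$. In that case

$$
\tilde x=\tilde B^{-1}\Big(\tilde f-\frac{\sigma\phi\,D^{-2}g}{1+\sigma g^\top D^{-2}g}\Big). \tag{3.2}
$$

At $\Theta=0$ we have $g=\frac12e_{2K}$ and $\phi=0$. So the problem is admissible, with $x=\mathbf e$ and $r=0$.

(a) The vector $\tilde B^{-1}e_1=(u_1,u_1',\dots,u_K,u_K')^\top$ satisfies the perturbed rows $2,\dots,2K$ with zero right-hand sides. Therefore $u_t'=(1+O(\Theta))u_t$ and $u_{t+1}=O(\Theta)u_t$. It follows that

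$$
g_1=\tilde a^\top\tilde B^{-1}e_1=O(\Theta)\,u_K
$$

has no terms of degree below $K$. The parameter $\delta$ enters (3.2) only through $\phi g_1/\delta^2$ and $g_1^2/\delta^2$, and neither has terms of degree below $K+1$. This proves the first claim.

Since $r=0$, we have $x^{[1]}=W\zeta$, where $\zeta=\Delta b-\Delta Ax$ satisfies $|\zeta|\le d$ for $\|\Theta\|_{\max}\le1$. The components of $W\zeta$ are determined by

$$
y_1=\frac{\zeta_1}\delta,\qquad y_t-y_t'=\zeta_{2t},\quad y_{t+1}=\zeta_{2t+1}-\zeta_{2t}\quad(t<K),\qquad y_K-y_K'=\frac{\zeta_{2K}+\sigma\zeta_{2K+1}/2}{1+\sigma/4}.
$$

These four expressions are bounded by $2$, $2$, $6$ and $10/3$. Hence $\kappa_c\le28/3$.

(b) For $1\le t\le K$, multiply the coefficient of $y_t$ in row $2t+1$ by $1-\varepsilon$. Solving $\tilde B^\top g=\tilde a$ gives

$$
g_1=-\tfrac12\varepsilon^K,\qquad g_{2t}=-g_{2t+1}=\tfrac12\varepsilon^{K-t}\quad(1\le t<K),\qquad g_{2K}=\tfrac12 .
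$$

Thus $\phi=-\frac12(\varepsilon+\dots+\varepsilon^K)$ and $\psi:=\sum_{i\ge2}g_i^2\le5/12$. By (3.2),

$$
\tilde x_1-1=-\frac{\sigma\varepsilon^K(\varepsilon+\dots+\varepsilon^K)}{4\delta^2(1+\sigma\psi)+\sigma\varepsilon^{2K}} \tag{3.3}
$$

when the denominator is positive, and definiteness is lost otherwise. Let $\delta=\varepsilon^K/2$. For $\sigma=-1$ the denominator is negative. For $\sigma=1$ we get $|\tilde x_1-1|\ge1/(2+\psi)\ge1/3$. $\square$

For this family the quantity $\kappa_c^{\rm U}\le2\kappa_c$ estimated in [8] is below $20$. Also $v^\top Mv\ge\frac35\|Av\|_2^2$ for all $v$, so the Cholesky step of the QR-Cholesky method is well-conditioned. Neither reveals the nearby ill-posed problem.

### 3.2 Bounding $W$ and its derivatives

We now work towards the upper bound. Let $\partial_{ij}=\partial/\partial\theta_{ij}$, and set $X_{l,n+1}=W_{n+1,k}=0$, with the same convention for perturbed quantities. Differentiating $\tilde A^\top\tilde s=0$ and $\tilde r=-\tilde C\tilde z$ once and twice gives

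$$
\partial_{ij}\tilde x_l=c_{ij}(\tilde X_{lj}\tilde s_i-\tilde W_{li}\tilde z_j), \tag{3.4}
$$

$$
\partial_{ij}\tilde s_k=-c_{ij}(\tilde P_{ki}\tilde z_j+\tilde W_{jk}\tilde s_i), \tag{3.5}
$$

$$
\partial_{ij}\partial_{kh}\tilde x_l=c_{ij}(\tilde X_{lj}\partial_{kh}\tilde s_i-\tilde W_{li}\partial_{kh}\tilde z_j)+c_{kh}(\tilde X_{lh}\partial_{ij}\tilde s_k-\tilde W_{lk}\partial_{ij}\tilde z_h). \tag{3.6}
$$

At $\Theta=0$, (3.4) is the entrywise form of the adjoint derivative in [8]. Summing it along a row yields

$$
\sum_j(1+\theta_{ij})\,\partial_{ij}\tilde x_l=2\tilde W_{li}\tilde r_i. \tag{3.7}
$$

Since $\partial_{ij}(\frac12\tilde r^\top\Sigma\tilde r)=-c_{ij}\tilde s_i\tilde z_j$, we also have

$$
\partial_{kh}(c_{ij}\tilde s_i\tilde z_j)=\partial_{ij}(c_{kh}\tilde s_k\tilde z_h). \tag{3.8}
$$

A derivative written without a tilde is evaluated at $\Theta=0$.

In Sections 3.2 and 3.3 we consider a **sequence** of admissible problems of fixed size and signature such that

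$$
\kappa^{(1)},\dots,\kappa^{(K+1)}=O(1). \tag{3.9}
$$

Limits and the symbols $O$ and $o$ refer to this sequence, and $\xi\asymp\eta$ means $\xi=O(\eta)$ and $\eta=O(\xi)$. Our aim is to show that $\gamma$ is bounded on a subsequence. We therefore pass to subsequences freely, and assume that each of the finitely many quantities and ratios considered converges in $[-\infty,\infty]$. Equations whose row of $A$ is zero affect neither $\tilde x$ nor $\gamma$, and we delete them.

The size $\|\cdot\|$ of a polynomial is the largest modulus of its coefficients. A function is *$O(\eta)$ through degree $t$* if its Taylor coefficients of degree at most $t$ are $O(\eta)$. By (3.9), $\tilde z=O(1)$ and $\tilde s_i=O(d_i)$ through degree $K+1$.

Call the entry $(i,j)$ of $C$ *large* if $c_{ij}\asymp d_i$. Every row has a large entry, and each row falls under one of two cases.

- **(R1)** If $r_i\asymp d_i$, then $d_i\tilde W_{li}=O(1)$ through degree $K$. This follows on dividing (3.7) by $\tilde r_i/d_i$.
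- **(R2)** If $r_i=o(d_i)$, then row $i$ has at least two large entries, because $r_i=-\sum_jc_{ij}$.

The first lemma shows that the second derivative detects any serious cancellation in (3.4).

**Lemma 1.** *We have $d_iW_{li}=O(1)$ for all $l,i$. This requires only that $\kappa^{(1)}=O(1)$ and, if $n\ge2$, that $\kappa^{(2)}=O(1)$.*

*Proof.* Suppose that $\Lambda=\max_{l,i}d_i|W_{li}|\to\infty$. Fix an $l$ attaining the maximum, and write $w_i=W_{li}$ and $u_j=X_{lj}$. Join row $i$ to column $j$ by an edge if $c_{ij}w_i\asymp\Lambda$. Every edge is a large entry. Take a connected component that contains an edge, with row set $\mathcal I$ and column set $\mathcal J$.

On an edge, (3.4) gives $u_js_i/w_i\to1$. Hence $n+1\notin\mathcal J$, and $u_j/u_h\to1$ for all $j,h\in\mathcal J$. By (3.7), $r_i=O(d_i/\Lambda)$ for $i\in\mathcal I$. By (R2), such a row has two large entries, and both are edges. So $n\ge2$, and we may use second derivatives.

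For every $j\le n$,

$$
\sum_{k\in\mathcal I}w_kc_{kj}=o(\Lambda).
$$

For $j\notin\mathcal J$ this holds term by term. For $j\in\mathcal J$ it follows from $WA=I$, since the terms with $k\notin\mathcal I$ are $o(\Lambda)$.

Fix an edge $(i,j)$ of the component. From $\partial_{ij}r=-c_{ij}e_i-A\,\partial_{ij}x$ we get

$$
\sum_{k\in\mathcal I}w_k\,\partial_{ij}r_k=-c_{ij}w_i+o(\Lambda)\asymp\Lambda .
$$

So $\partial_{ij}s_k\asymp d_k$ for some $k\in\mathcal I$. Choose an edge $(k,h)$. By (3.8),

$$
c_{ij}\partial_{kh}s_i-c_{kh}\partial_{ij}s_k=O(|c_{ij}s_i|+|c_{kh}s_k|)=O(\Lambda/|u_j|).
$$

Substitution in (3.6) gives

$$
\partial_{ij}\partial_{kh}x_l=(u_j+u_h)\,c_{kh}\,\partial_{ij}s_k+O(\Lambda).
$$

Now $u_j+u_h\asymp w_k/s_k$, with $w_k\asymp\Lambda/d_k$ and $s_k=O(d_k/\Lambda)$. The first term on the right therefore has modulus at least a constant times $\Lambda^2$. This contradicts $\kappa^{(2)}=O(1)$. $\square$

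Thus $\alpha=O(1)$. Since $\Sigma P=I-AW$ and $P$ is symmetric, Lemma 1 also gives

$$
P_{ki}=O\big(\min\{d_k/d_i,\ d_i/d_k\}\big). \tag{3.10}
$$

Let $\bar P=\lim P$, and let $\mathcal S$ be the set of indices of the nonzero rows of $\bar P$. Maxima over empty sets are zero. The next lemma reduces all further estimates to the rows in $\mathcal S$.

**Lemma 2.** *For any sequence of vectors $w\in\mathbb R^m$,*

$$
\max_id_i|w_i|=O\Big(\|A^\top w\|_\infty+\max_{i\in\mathcal S}d_i|w_i|\Big).
$$

*Proof.* Otherwise we can scale $w$ so that the left side equals one while the bracket tends to zero. Among the indices with $d_iw_i\not\to0$, choose $i$ with the smallest $d_i$. Then $i\notin\mathcal S$. By (2.2) and Lemma 1,

$$
d_iw_i=o(1)+\sum_k\sigma_kP_{ik}\frac{d_i}{d_k}\,(d_kw_k).
$$

If $d_kw_k\to0$, the $k$th term tends to zero by (3.10). Otherwise $d_i\le d_k$, and the term tends to zero because $P_{ik}\to0$. So $d_iw_i\to0$, a contradiction. $\square$

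Define

$$
\Omega_t=\max_{l,i}d_i\|W^{[t]}_{li}\|,\qquad
Y_t=\max\big\{d_i^2\|X^{[t]}_{lj}\|:\ i\in\mathcal S,\ (i,j)\text{ large},\ 1\le l\le n\big\}.
$$

Suppose that $t\le K$ and that $\Omega_\nu,Y_\nu=O(1)$ for all $\nu<t$. The identity $\tilde W\tilde A=I$ then gives $W^{[t]}A=O(1)$. Applying Lemma 2 to each coefficient, we get

$$
\Omega_t=O\Big(1+\max_{l,\ i\in\mathcal S}d_i\|W_{li}^{[t]}\|\Big). \tag{3.11}
$$

Under the same assumption, the part of degree $t$ of (3.4) reads

$$
d_i\big(X_{lj}^{[t]}s_i-W_{li}^{[t]}\big)=O(1)\qquad\text{for }i\in\mathcal S\text{ and }(i,j)\text{ large}. \tag{3.12}
$$

**Lemma 3.** *We have $\Omega_t=O(1)$ and $Y_t=O(1)$ for $0\le t\le K-1$.*

*Proof.* We use induction on $t$, so (3.11) and (3.12) are available. For $i\in\mathcal S$, bound $d_iW_{li}^{[t]}$ by (R1) if $r_i\asymp d_i$, and by (3.12) if $r_i=o(d_i)$. Then (3.11) gives

$$
\Omega_t=O(1)+o(Y_t).
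$$

It therefore suffices to prove

$$
d_i^2X_{lj}^{[t]}=O(1+\Omega_t)\qquad\text{for }i\in\mathcal S\text{ and }(i,j)\text{ large}. \tag{3.13}
$$

Since $t+2\le K+1$, the part of degree $t$ of (3.6) gives

$$
c_{ij}X_{lj}^{[t]}\,\partial_{kh}s_i+c_{kh}X_{lh}^{[t]}\,\partial_{ij}s_k=O(1+\Omega_t) \tag{3.14}
$$

whenever $i,k\in\mathcal S$ and the entries $(i,j)$ and $(k,h)$ are large. We distinguish three cases.

*Case 1: $r_i\asymp d_i$.* Then (3.13) follows from (R1) and (3.12).

*Case 2: $r_i=o(d_i)$ and $\bar P_{ii}\ne0$.* By (3.5) and Lemma 1, $\partial_{ij}s_i=-c_{ij}(\bar P_{ii}+o(1))\asymp d_i$. Take $(k,h)=(i,j)$ in (3.14).

*Case 3: $r_i=o(d_i)$ and $\bar P_{ii}=0$.* From $P\Sigma P=P$ we get $\sum_k\sigma_k\bar P_{ik}^2=0$. As $i\in\mathcal S$, there is a $k\ne i$ with $\sigma_k=-1$ and $\bar P_{ik}\ne0$. By (3.10), $d_k\asymp d_i$. Moreover $P_{kk}=-1-(AXA^\top)_{kk}\le-1$. So $k\in\mathcal S$, and (3.13) holds for row $k$ by Case 1 or Case 2.

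By (3.14), it remains to find a large entry $(k,h)$ such that

$$
\partial_{kh}s_i=-c_{kh}(P_{ik}+W_{hi}s_k)\asymp d_i .
$$

If $r_k=o(d_k)$, every large entry of row $k$ has this property. If $r_k\asymp d_k$, we use $(AW)_{ki}=-\sigma_kP_{ki}$ to obtain

$$
\sum_h\partial_{kh}s_i=2P_{ik}r_k\asymp d_i .
$$

Some term of this sum is then of order $d_i$. Its entry $(k,h)$ is large, because $\partial_{kh}s_i=O(c_{kh})$. $\square$

### 3.3 The matching upper bound

It remains to bound $\beta$. Put $\rho=|A|\pi$, a positive vector, so that $\beta=d^\top|P|\rho$. Call row $i$ *good* if

$$
d_kP_{ki}\,\rho_i=O(1)\quad\text{for all }k.
$$

We must show that every row is good. The idea is that keeping a bad row hidden for one more order uses at least two more unknowns, as it does in (3.1).

Since $|W|\rho\le\pi/\tau$, $|X|\mathbf e\le\pi$ and $\tau\asymp1$, there are finite limits

$$
\bar A=\lim D_\rho^{-1}AD_\pi,\qquad \bar W=\lim D_\pi^{-1}WD_\rho,\qquad \bar X=\lim D_\pi^{-1}X.
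$$

We have $\bar W\bar A=I$, and each row of $\bar A$ has 1-norm one. Let $\mathcal I_0=\emptyset$, let $\mathcal J_0$ index the nonzero rows of $\bar X$, and for $t\ge1$ define

$$
\mathcal I_t=\{i:\bar A_{ij}\ne0\text{ for some }j\in\mathcal J_{t-1}\},\qquad
\mathcal J_t=\{j:\bar W_{ji}\ne0\text{ for some }i\in\mathcal I_t\}.
$$

Both sequences of sets are nondecreasing, because $\bar W\bar A=I$.

The matrix $T=(\lim\tau)|\bar W||\bar A|$ is a limit of matrices similar to $\tau|W||A|$, so its spectral radius is at most $\frac12$. The definition of $\pi$ gives $\mathbf e=|\bar X|\mathbf e+T\mathbf e$, and hence $\mathbf e=\sum_{t\ge0}T^t|\bar X|\mathbf e$. Consequently

$$
\bar X\ne0,\quad\text{and for large }t\text{ the set }\mathcal J_t\text{ contains all columns and }\mathcal I_t\text{ all rows.} \tag{3.15}
$$

**Lemma 4.** *Suppose that $\Omega_0,\dots,\Omega_t=O(1)$.*

*(a) Every row in $\mathcal I_t$ is good.*

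*(b) If $j\in\mathcal J_t$ and row $j$ of $\tilde X$ is $O(\eta)$ through degree $t$, then it is $O(\eta)$ through degree $t+1$.*

*Proof.* Let $E=\Delta A$ and $G=(I-\tilde WE)^\top=A^\top\tilde W^\top$. Both $G$ and $G^{-1}$ are $O(1)$ through degree $t+1$. Multiplying $\tilde A\tilde X=\Sigma\tilde W^\top$ by $W$ and by $P$ gives

$$
\tilde X=(I+WE)^{-1}XG,\qquad PE(I+WE)^{-1}X=P\Sigma\tilde W^\top G^{-1}. \tag{3.16}
$$

By (3.10), $D_dPD_d^{-1}=O(1)$. The second identity therefore implies

$$
D_dPE(WE)^{\nu-1}X=O(1)\qquad\text{for }1\le\nu\le t\text{ and }|E|\le|A|. \tag{3.17}
$$

We next choose $E$ so that no cancellation occurs. The *level* of a row or column is the first $\nu$ for which it lies in $\mathcal I_\nu$ or $\mathcal J_\nu$. A row or column of level $\nu$ is the endpoint of a path $j_0,i_1,j_1,i_2,\dots$ in which $i_h$ and $j_h$ have level $h$ and

$$
\bar X_{j_0l}\ne0\ \text{ for some }l,\qquad \bar A_{i_hj_{h-1}}\ne0,\qquad \bar W_{j_hi_h}\ne0 .
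$$

Let $E$ agree with $A$ at the positions $(i_h,j_{h-1})$ of this path and vanish elsewhere. Put $\bar E=\lim D_\rho^{-1}ED_\pi$. Row $i_h$ of $\bar E$ has a single nonzero entry, and $\bar W_{j_hi_{h'}}=0$ for $h'<h$. Also $(\bar W\bar E)^h\bar Xe_l$ is supported in $\mathcal J_h$. By induction on $h$, its $j_h$th entry is the product of the displayed nonzero numbers along the path up to $j_h$. Thus, according as the endpoint is a column or a row,

$$
\big((WE)^\nu X\big)_{j_\nu l}\asymp\pi_{j_\nu}\qquad\text{or}\qquad\big(E(WE)^{\nu-1}X\big)_{i_\nu l}\asymp\rho_{i_\nu}. \tag{3.18}
$$

(a) Use induction on the level $\nu\le t$. The vector $v=E(WE)^{\nu-1}Xe_l$ is supported on $i_1,\dots,i_\nu$, with $v_{i_h}=O(\rho_{i_h})$ and $v_{i_\nu}\asymp\rho_{i_\nu}$. By (3.17), $D_dPv=O(1)$. The rows $i_1,\dots,i_{\nu-1}$ are good, so their contributions to $D_dPv$ are $O(1)$. Hence $i_\nu$ is good.

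(b) By the first identity in (3.16), row $j$ of $(I+WE)^{-1}X$ is $O(\eta)$ through degree $t$. Then (3.18) gives $\pi_j=O(\eta)$. On the other hand, $|(WE)^\nu X|\mathbf e\le\tau^{-\nu}\pi$ for all $\nu$ and all $|E|\le|A|$. The same identity therefore shows that row $j$ of $\tilde X$ is $O(\pi_j)$ through degree $t+1$. $\square$

**Lemma 5.** *If every row in $\mathcal I_t$ is good but some row is not good, then $|\mathcal J_t|\ge2t+2$.*

*Proof.* Let $\mathcal H=\{k:d_k\rho_k\to\infty\}$. By (3.10), all rows outside $\mathcal H$ are good. We need three facts.

1. For $k\in\mathcal H$, row $k$ of $\bar A\bar X$ vanishes. Indeed, $(AX)_{kl}/\rho_k=\sigma_kW_{lk}/\rho_k=O(1/(d_k\rho_k))$.
2. For $k\in\mathcal H$ and a good row $i$, we have $(I-\bar A\bar W)_{ki}=0$. Indeed, this entry is the limit of $\sigma_kP_{ki}\rho_i/\rho_k=O(1/(d_k\rho_k))$.
3. For $i\notin\mathcal H$, we have $\bar We_i\in\mathrm{range}\,\bar X$. Indeed, $\rho_iD_\pi^{-1}We_i=(D_\pi^{-1}X)(\sigma_i\rho_iA^\top e_i)$, and the last vector is bounded.

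For $0\le\nu\le t$ put

$$
\mathcal V_\nu=\{v\in\mathbb R^n:(\bar Av)_k=0\text{ for all }k\in\mathcal H\setminus\mathcal I_\nu\}.
$$

Then

$$
\mathcal V_\nu=\mathrm{range}\,\bar X+\mathrm{span}\{\bar We_i:i\in\mathcal I_\nu\}.
$$

The inclusion $\supseteq$ follows from facts 1 and 2. The inclusion $\subseteq$ follows from $v=\bar W\bar Av$ and fact 3.

Hence the smallest coordinate subspace containing $\mathcal V_\nu$ is $\mathbb R^{\mathcal J_\nu}$. By the definition of $\mathcal I_\nu$, we also have $\mathbb R^{\mathcal J_{\nu-1}}\subseteq\mathcal V_\nu$. This gives the chain

$$
\{0\}\ne\mathcal V_0\subseteq\mathbb R^{\mathcal J_0}\subseteq\mathcal V_1\subseteq\mathbb R^{\mathcal J_1}\subseteq\dots\subseteq\mathcal V_t\subseteq\mathbb R^{\mathcal J_t}.
$$

Suppose that two neighbours in the chain coincide. Then some $\mathcal V_\nu$ is a coordinate subspace, so $\mathcal V_\nu=\mathbb R^{\mathcal J_\nu}$. This implies $\mathcal I_{\nu+1}\cap\mathcal H\subseteq\mathcal I_\nu$, and fact 3 then gives $\mathcal J_{\nu+1}=\mathcal J_\nu$. The sets no longer grow, so by (3.15) the set $\mathcal I_{\nu+1}$ contains all rows. Thus $\mathcal H\subseteq\mathcal I_\nu$ and every row is good, contrary to the hypothesis.

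The $2t+2$ spaces in the chain are therefore nonzero and strictly increasing. $\square$

**Theorem 3.** *For every $n\ge1$, $p\ge n$ and $q\ge0$ there are constants $c_0$ and $\lambda$, depending only on $n,p,q$, such that every admissible problem satisfies*

$$
\gamma\le c_0\Gamma^\lambda,\qquad\text{where }\ \Gamma=\max_{1\le t\le\lfloor n/2\rfloor+1}\kappa^{(t)} .
$$

*In particular, (2.1) holds for $\varepsilon\le\Gamma^{-2\lambda}/(8c_0^2)$.*

*Proof.* We first show that $\gamma$ is bounded when $\Gamma$ is bounded. Otherwise there is a sequence satisfying (3.9) with $\gamma\to\infty$. By Lemma 1, $\alpha=O(1)$, so some row is not good.

We claim that $\Omega_0,\dots,\Omega_K=O(1)$. For $K=0$ this is Lemma 1. For $K\ge1$, Lemma 3 covers the degrees below $K$. Lemmas 4(a) and 5 then give

$$
|\mathcal J_{K-1}|\ge2K\ge n-1 .
$$

By (3.11), it suffices to bound $d_iW_{li}^{[K]}$ for $i\in\mathcal S$. If $r_i\asymp d_i$, this is (R1). Otherwise row $i$ has two large entries by (R2). At most one column of $A$ lies outside $\mathcal J_{K-1}$, so one of these entries, say $(i,j)$, has $j\in\mathcal J_{K-1}$ or $j=n+1$.

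In the first case, Lemmas 3 and 4(b) and the symmetry of $\tilde X$ give $X_{lj}^{[K]}=O(d_i^{-2})$. In the second case $X_{lj}^{[K]}=0$. In both cases (3.12) gives $d_iW_{li}^{[K]}=O(1)$, which proves the claim.

Lemmas 4(a) and 5 now apply with $t=K$. They give $n\ge|\mathcal J_K|\ge2K+2$, a contradiction.

Thus the function

$$
\Phi(y)=\sup\{\gamma:\kappa^{(1)},\dots,\kappa^{(K+1)}\le y\}
$$

is finite and nondecreasing. The quantities $\gamma$ and $\kappa^{(t)}$ are semialgebraic functions of the data, so $\Phi$ is semialgebraic by the Tarski–Seidenberg theorem. A real-valued semialgebraic function on a half-line $(y_0,\infty)$ is bounded by a power of $y$ for large $y$ [4, Section 2.6]. Since $\Gamma\ge2$, this gives the bound on $\gamma$. The last assertion follows from Theorem 1. $\square$

**Corollary 1.** *Fix $n\ge1$, $p\ge n$ and $q\ge0$ with $m=p+q>n$. The least order that certifies the class of all admissible problems of this size and signature is $\lfloor n/2\rfloor+1$.*

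*Proof.* This order certifies by Theorem 3. For $n\ge2$, the problems of Theorem 2 share the values $\kappa^{(1)},\dots,\kappa^{(K)}$. For every $0<\varepsilon\le1/60$, one of them has $\omega(\varepsilon)\ge1/3>2\varepsilon\kappa_c$. So no order $N\le K$ certifies. $\square$

### 3.4 Equilibrated problems

The first row of (3.1) is much smaller than the others, so one may ask whether good scaling removes the difficulty. Call a problem *$\chi$-equilibrated* if $\max_id_i\le\chi\min_id_i$.

**Theorem 4.** *Fix $n\ge2$, $p\ge n$, $m=p+q>n$ and $\chi\ge3$. The least order that certifies the class of $\chi$-equilibrated admissible problems is two.*

*Proof.* Take a sequence in the class with $\kappa^{(1)},\kappa^{(2)}=O(1)$. Multiplying $[A,b]$ by a scalar leaves $\gamma$ unchanged, so we may assume that $d_i\asymp1$ for all $i$. Lemma 1 gives $W=O(1)$. Then $X=W\Sigma W^\top$, $P$, $\pi$ and $\gamma$ are all $O(1)$. By Theorem 1, order two certifies.

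For the converse, let $0<\delta\le0.1$, choose $\sigma$ as in Theorem 2, and take

$$
A=\begin{pmatrix}1+\delta&-1\\1-\delta&-1\\2\delta^2&0\end{pmatrix},\qquad
b=\begin{pmatrix}2\delta\\-2\delta\\2\delta^2-\sigma\end{pmatrix},\qquad
\Sigma=\mathrm{diag}(1,1,\sigma). \tag{3.19}
$$

To reach the required size and signature, append the positive rows $x_j=1$ for $3\le j\le n$, and then rows with zero coefficients and right-hand side one. All entries of $d$ lie in $[1,3]$. For (3.19), direct multiplication shows that

$$
x=\mathbf e,\qquad r=(\delta,-\delta,-\sigma)^\top,\qquad X=\frac{\mathbf e\mathbf e^\top}{2\delta^2+4\sigma\delta^4}+\frac12e_2e_2^\top .
$$

By (3.4), $\kappa_c=\max_l\Psi(Xe_l)$, where $\Psi$ is the seminorm

$$
\Psi(u)=\sum_{i,j}|a_{ij}|\,|r_iu_j-(Au)_i|+\sum_i|b_i|\,|(Au)_i| .
$$

We find $\Psi(\mathbf e)=8\delta^2$ and $\Psi(e_2)=4+4\delta$. Hence

$$
\kappa_c\le\frac4{1-2\delta^2}+2+2\delta<7 .
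$$

Now replace the entries $1\pm\delta$ by $1\pm(\delta-h)$, a perturbation of relative size $h/(1-\delta)$. The objective becomes

$$
2(x_1-x_2)^2+2\big((\delta-h)x_1-2\delta\big)^2+\sigma\big(2\delta^2(x_1-1)+\sigma\big)^2 .
$$

Therefore

$$
\tilde x_1-1=-\frac{h^2}{(\delta-h)^2+2\sigma\delta^4} \tag{3.20}
$$

when the denominator is positive, and definiteness is lost otherwise. The choice $h=\delta/2$ gives $\omega(\delta)\ge0.9$. If $q\ge1$, the choice $h=\delta$ gives $\omega(2\delta)=\infty$. Letting $\delta\to0$ shows that order one does not certify. $\square$

## 4 Numerical examples

We take $\sigma=-1$ and $\varepsilon=10^{-10}$, the perturbation level used for the condition numbers in [8]. Table 1 compares the first order estimate with the error caused by the perturbations constructed above. For (3.19) we use $h=(1-\delta)\varepsilon$. The errors are evaluated from the closed formulas (3.3) and (3.20), so they contain no rounding errors from a solver. Each is a lower bound for $\omega(\varepsilon)$.

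**Table 1.** First order estimates and actual errors, to two digits.

| Problem | $\delta$ | Upper bound for $\varepsilon\kappa_c$ | $\lvert\tilde x_1-1\rvert$ |
|---|---|---|---|
| (3.1), $n=2$ | $10^{-7}$ | $10^{-9}$ | $3.3\times10^{-7}$ |
| (3.1), $n=2$ | $10^{-10}$ | $10^{-9}$ | $0.50$ |
| (3.1), $n=4$ | $10^{-12}$ | $10^{-9}$ | $3.3\times10^{-7}$ |
| (3.1), $n=4$ | $10^{-15}$ | $10^{-9}$ | $0.33$ |
| (3.19) | $10^{-7}$ | $7\times10^{-10}$ | $1.0\times10^{-6}$ |
| (3.19) | $2\times10^{-10}$ | $7\times10^{-10}$ | $1.0$ |

In every row the error exceeds the first order estimate by at least two orders of magnitude. For $n=4$, adding the second order term would not help, because $x^{[2]}$ does not depend on $\delta$.

## 5 Concluding Remarks

For admissible ILS problems of fixed size and signature with $m>n$, bounds on the condition numbers of orders $1,\dots,\lfloor n/2\rfloor+1$ certify the estimate $\varepsilon\kappa_c$, and no lower order does. One order is enough for square systems, and exactly two are needed for the equilibrated classes of Theorem 4. The computable quantity $\gamma$ gives a test that avoids forming higher derivatives. By Theorems 1 and 3, each of $\gamma$ and $\Gamma$ is bounded by a polynomial in the other when the dimensions are fixed.

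The proof of Theorem 3 uses compactness and gives no values for $c_0$ and $\lambda$. We do not know whether $\lambda$ can be chosen independently of the dimensions.

## References

[1] M. Arioli, I. S. Duff and P. P. M. de Rijk. On the augmented system approach to sparse least-squares problems. *Numer. Math.*, 55:667–684, 1989.

[2] M. Baboulin and S. Gratton. Using dual techniques to derive componentwise and mixed condition numbers for a linear function of a linear least squares solution. *BIT*, 49:3–19, 2009.

[3] Å. Björck. Component-wise perturbation analysis and error bounds for linear least squares solutions. *BIT*, 31:238–244, 1991.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[5] A. Bojanczyk, N. J. Higham and H. Patel. Solving the indefinite least squares problem by hyperbolic QR factorization. *SIAM J. Matrix Anal. Appl.*, 24:914–931, 2003.

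[6] S. Chandrasekaran, M. Gu and A. H. Sayed. A stable and efficient algorithm for the indefinite linear least-squares problem. *SIAM J. Matrix Anal. Appl.*, 20:354–362, 1998.

[7] F. Cucker, H. Diao and Y. Wei. On mixed and componentwise condition numbers for Moore-Penrose inverse and linear least squares problems. *Math. Comp.*, 76:947–963, 2007.

[8] H.-A. Diao and T.-Y. Zhou. Backward error and condition number analysis for the indefinite linear least squares problem. arXiv:1612.06655, 2016.

[9] H. Diao and T. Zhou. Linearised estimate of the backward error for equality constrained indefinite least squares problems. *East Asian J. Appl. Math.*, 9:270–279, 2019.

[10] J. F. Grcar. Unattainability of a perturbation bound for indefinite linear least squares problems. arXiv:1004.4921, 2010.

[11] H. Li and S. Wang. On the partial condition numbers for the indefinite least squares problem. arXiv:1605.05164, 2016.

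[12] H. Li, S. Wang and H. Yang. On mixed and componentwise condition numbers for indefinite least squares problem. *Linear Algebra Appl.*, 448:104–129, 2014.

[13] S. M. Rump. Ill-conditionedness need not be componentwise near to ill-posedness for least squares problems. *BIT*, 39:143–151, 1999.

[14] R. D. Skeel. Scaling for numerical stability in Gaussian elimination. *J. ACM*, 26:494–526, 1979.

[15] M. Wei. On stable perturbations of the stiffly weighted pseudoinverse and weighted least squares problem. *J. Comput. Math.*, 23:527–536, 2005.

[16] Y. Wei, W. Xu, S. Qiao and H. Diao. Componentwise condition numbers for generalized matrix inversion and linear least squares. *Numer. Math. J. Chinese Univ. (English Ser.)*, 14(3), 2005.
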